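# Stable Low-Rank Recovery at the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum tomography and related sensing tasks require reconstructing a large, nearly low-rank matrix from few structured measurements. A $d\times d$ matrix of rank exactly $r$ can be recovered from $O(rd\log d)$ random Pauli coefficients. For matrices that are only close to rank $r$, or are observed with noise, existing guarantees either need extra logarithmic factors in the sample size or lose a dimension-dependent factor in the error. We show that neither loss is necessary. For every fixed Hermitian matrix, $O(\epsilon^{-1}rd\log d)$ random Pauli coefficients yield an efficiently computable estimate of rank at most $2r$ whose squared Frobenius error is within a factor $1+\epsilon$ of that of the best rank-$r$ approximation. The order $rd\log d$ is optimal for independent sampling. The result follows from a theorem on trace regression that needs only a bounded design, a population restricted eigenvalue condition and a finite second moment of the residual. Our estimator is a restarted stochastic gradient method. Its analysis rests on a spectral inequality showing that the logarithmic cost of finding new directions is paid once over all restarts together.

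## 1 Introduction

The state of a $k$-qubit device is a Hermitian matrix of dimension $d=2^k$, specified by its $d^2$ Pauli coefficients. Eight qubits already give 65,536 coefficients. The states that experiments aim to prepare are usually close to low rank, so compressed tomography measures a small random subset of the coefficients and infers the rest (Gross et al., 2010).

When the rank is exactly $r$ and there is no noise, $O(rd\log d)$ coefficients suffice (Gross, 2011). A real state, however, has a tail of small eigenvalues, and each coefficient is estimated from finitely many repetitions. The dual certificates behind exact recovery amplify these imperfections by a power of the dimension. The restricted isometry property avoids this amplification, but the guarantee of Liu (2011) requires $O(rd\log^6 d)$ measurements. This leaves a basic question: *is recovery stable, with a dimension-free constant, at the sample size at which exact recovery first becomes possible?*

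**Our contributions:** We answer this question affirmatively. Our method has two parts.

First, we develop a restarted stochastic gradient descent (SGD) algorithm with two learners. A Euclidean learner corrects the estimate within its current tangent space, while a Schatten-norm learner searches for missing directions. A reusable validation sample decides when to restart, so the stage lengths adapt to the unknown spectrum.

Second, for isotropic designs, we debias this estimate with trimmed residuals and project the result. This turns a constant approximation factor into $1+\epsilon$ and also controls the operator norm.

The theoretical results are as follows. Here $\phi$ is the population restricted eigenvalue, which equals $1/d$ for Pauli measurements.

1. **Linear convergence with no logarithm in the rate.** After $O((r/\phi)\log d)$ observations, the error decreases as $\exp(-cn\phi/r)$ until it reaches the noise level (Theorem 3.1).

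2. **Stability at the exact recovery threshold.** With $O((r/\phi)\log(2d/(\phi\delta)))$ observations, the Frobenius error is $O(\sigma/\sqrt\phi)$ with probability $1-\delta$ (Theorem 3.2). Here $\sigma^2$ is the second moment of an arbitrary residual. The estimator needs neither $\sigma$ nor the design covariance, and there is no condition on the nonzero eigenvalues of the target.

3. **Optimal Pauli sample size.** Let $[M]_r$ be the best rank-$r$ approximation of a fixed Hermitian matrix $M$. From $O(\epsilon^{-1}rd\log(2d/\delta))$ random Pauli coefficients we compute $\widehat M$ and $\widetilde M$ satisfying, with probability $1-\delta$,
$$
\|\widehat M-M\|_F^2\le(1+\epsilon)\|M-[M]_r\|_F^2,\qquad \|\widetilde M-M\|^2\le\frac{\epsilon}{r}\|M-[M]_r\|_F^2 .
$$
The order $rd\log d$ cannot be reduced (Corollary 5.1 and Proposition 5.2).

All proofs are in the Supplementary Material. We have not optimized the absolute constants, and they are large.

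## 2 Related Literature

We compare our results with three bodies of work.

**Low-Rank Recovery from Bounded Measurements.** Gross (2011) proved exact recovery from $O(rd\log d)$ Pauli coefficients by the golfing scheme, and gave a lower bound of order $d\log d$ in rank one. Noise bounds derived from such certificates contain a factor polynomial in $d$ (Gross et al., 2010). Liu (2011) established restricted isometry from $O(rd\log^6d)$ measurements, and Flammia et al. (2012) developed its consequences for tomography. This is still the bound stated in the review of Qin et al. (2026). For vectors, Candès and Plan (2011) obtained stability at the exact recovery sample size with logarithmic losses in the error. Nakos et al. (2019) obtained a sharp error for Fourier measurements with one extra logarithm in the sample size. To our knowledge, ours is the first guarantee for Pauli measurements that loses in neither quantity. Our initialization adapts Gross's golfing scheme, which Kueng and Gross (2014) extended to anisotropic vector designs.

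**Stochastic Approximation with Restarts.** Agarwal et al. (2012) and Juditsky et al. (2023) use multistage mirror descent for structured estimation. The latter paper is closest to ours. It treats low-rank matrices and truncates after every stage, and in our notation its initial error decays as $\exp(-cn\phi/(r\log d))$. Using that rate to remove a factor polynomial in $d$ would cost order $rd\log^2d$ Pauli measurements. We remove the logarithm from the exponent.

Our learners are online gradient descent (Zinkevich, 2003) and the matrix form of the $p$-norm algorithm (Gentile, 2003; Kakade et al., 2012). Adding the predictions of two learners appears in Cutkosky (2019). Reusing a validation set by counting the possible feedback sequences is the argument of Blum and Hardt (2015) and Dwork et al. (2015). The new ingredients are the tangent-space split with data-dependent stage lengths and the inequality that bounds their total cost (Lemma B.2).

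**Debiasing for Low-Rank Models.** Adding a residual correction and then projecting to low rank is a construction used for inference by Chen et al. (2019), Xia and Yuan (2021) and Wen et al. (2023). We use it to sharpen an approximation guarantee, with trimming as in robust mean estimation (Lugosi and Mendelson, 2021). Our projection lemma is a matrix version of the argument of Price and Woodruff (2011) for retaining twice the target number of coordinates.

## 3 Restarted Low-Rank Matrix SGD

We describe the model and the algorithm, analyze convergence from a given starting radius, and then construct the starting point.

### 3.1 Low-Rank Trace Regression Models

Let $d\ge2$ and $1\le r\le d$. Let $\mathbb V$ be the space of Hermitian, real symmetric, or real diagonal $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$ for the operator, Frobenius, nuclear and Schatten-$p$ norms. The matrix $[A]_r\in\mathbb V$ retains the $r$ eigenvalues of $A$ of largest modulus. The letters $C,c$ denote positive absolute constants.

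We observe independent copies of a pair $(X,y)\in\mathbb V\times\mathbb R$, and write
$$
y=\langle X,\Theta\rangle+\xi,\qquad \operatorname{rank}\Theta\le r .
$$
The residual $\xi$ may be biased and may depend on $X$. For example, if $y=\langle X,M\rangle$ for a full-rank $M$, we can take $\Theta=[M]_r$. Define $\|\Delta\|_\Sigma^2=\mathbb E\langle X,\Delta\rangle^2$.

For $Z\in\mathbb V$ of rank at most $r$, let $\Pi_Z^\perp$ be the orthogonal projector onto its kernel, and set
$$
\mathcal P_Z^\perp A=\Pi_Z^\perp A\Pi_Z^\perp,\qquad \mathcal P_ZA=A-\mathcal P_Z^\perp A .
$$
The range $T_Z$ of $\mathcal P_Z$ is the tangent space at $Z$. Its elements have rank at most $2r$. By Cauchy–Schwarz and duality,
$$
\|A\|_*\le\sqrt{2r}\,\|A\|_F\quad(A\in T_Z),\qquad \|\mathcal P_ZH\|_F\le\sqrt{2r}\,\|H\|\quad(H\in\mathbb V). \tag{1}
$$

### 3.2 Low-Rank Estimation with Restarts

The algorithm runs in stages. Each stage has a center $Z$ of rank at most $r$ and a radius $\rho$. It predicts with $W=Z+A+B$, where $A$ and $B$ belong respectively to
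$$
\mathcal A=\{A\in T_Z:\sqrt{2r}\|A\|_F\le\rho\},\qquad
\mathcal B=\{B\in\mathbb V:\sqrt{2r}\|B\|_F\le\rho,\ \|B\|_*\le\rho\}.
$$
Let $q=\max\{2,\log d\}$ and $p=q/(q-1)$. Let $\operatorname{clip}_\tau$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. On a validation sample $\mathcal S$ we measure progress by
$$
\widehat h_\rho(W)=\Big(\frac1{|\mathcal S|}\sum_{(X,y)\in\mathcal S}\operatorname{clip}_{3\rho}(\langle X,W\rangle-y)^2\Big)^{1/2}.
$$

> **Algorithm 1: Restarted Low-Rank Matrix SGD**
>
> **Input:** a center $Z_0$, a radius $\rho_0$, $L$ training blocks of $m$ observations each, and an independent validation sample of size $mL$.
>
> Set $(Z,\rho)=(Z_0,\rho_0)$ and $A=G=0$. For each training block:
>
> 1. *Update the learners.* For each $(X,y)$ in the block, compute
> $$B=\arg\min_{B'\in\mathcal B}\{\langle G,B'\rangle+8q\|B'\|_p^2\},\qquad W=Z+A+B,\qquad g=\operatorname{clip}_{3\rho}(\langle X,W\rangle-y).$$
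> Replace $A$ by the Frobenius projection of $A-\frac{g}{4r}\mathcal P_ZX$ onto $\mathcal A$. Replace $G$ by $G+gX$.
> 2. *Test for a restart.* Let $\overline W$ be the average of all predictions $W$ in the current stage. If $\widehat h_\rho(\overline W)\le24\rho/\sqrt m$, start a new stage with $Z\leftarrow[\overline W]_r$, $\rho\leftarrow\rho/2$ and $A=G=0$.
>
> **Output:** the last center, $\widehat\Theta=Z$.

By unitary invariance, computing $B$ reduces to an eigendecomposition of $G$ and a convex program in $d$ variables.

### 3.3 Convergence Analysis

Throughout, $K=2^{16}$.

**Assumption 3.1.**

1. The design satisfies $\|X\|\le1$ almost surely.
2. For some $\phi>0$, we have $\|\Delta\|_\Sigma^2\ge\phi\|\Delta\|_F^2$ for every $\Delta\in\mathbb V$ with $\|\Delta\|_*^2\le Kr\|\Delta\|_F^2$.
3. The residual satisfies $\sigma^2:=\mathbb E\xi^2<\infty$.

The second condition concerns only the population covariance. We need no isometry property of the sampled design. Testing the condition on a rank-one matrix shows that $\phi\le1$. From now on, the block length is $m=\lceil Kr/\phi\rceil$.

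**Assumption 3.2.** The starting pair is fixed, $\operatorname{rank}Z_0\le r$, and $\sqrt{2r}\|Z_0-\Theta\|_F\le\rho_0$.

The radius need not be small. For instance, $Z_0=0$ is allowed.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, let $L\ge6q$. With probability at least $1-4e^{-0.3L}$, Algorithm 1 satisfies*
$$
\sqrt{2r}\,\|\widehat\Theta-\Theta\|_F\le9\max\big\{2^{-\lfloor L/2\rfloor}\rho_0,\ \sqrt m\,\sigma\big\}.
$$

Reducing the radius by a factor $R$, above the noise level, therefore takes $O((r/\phi)(\log d+\log R))$ observations. The bound for stages of equal length has the product $\log d\cdot\log R$ instead.

**Remark 3.1 (Why the logarithms add).** The regret of the Euclidean learner contains no logarithm. The regret of the second learner is proportional to $\|\mathcal P_Z^\perp\Theta\|_*^2\log d$. In a single stage, $\|\mathcal P_Z^\perp\Theta\|_*$ can be comparable to $\rho$, so our bound allows that stage order $\log d$ blocks. But this requires many eigenvalues of $\Theta$ near the current scale, and there are only $r$ eigenvalues in all. Lemma B.2 shows that the sum of $\|\mathcal P_Z^\perp\Theta\|_*^2/\rho^2$ over the stages is at most 19, for every spectrum.

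### 3.4 Data-Driven Initialization

By Theorem 3.1, a starting point whose error exceeds the noise level by a polynomial factor is good enough. Nuclear norm minimization provides one.

> **Algorithm 2: Stable Low-Rank Estimation**
>
> **Input:** $r$, $\phi$ and $n$ observations. Set $L=\lfloor n/(4m)\rfloor$ and form disjoint samples $\mathcal S_1,\dots,\mathcal S_4$ of size $mL$.
>
> 1. Compute $\Theta^{\rm cvx}\in\arg\min_{W\in\mathbb V}\{\|W\|_*+3\sum_{\mathcal S_1}|y_i-\langle X_i,W\rangle|\}$, and set $Z_0=[\Theta^{\rm cvx}]_r$.
> 2. Set $\rho_0^2=L^{-1}\sum_{\mathcal S_2}(y_i-\langle X_i,Z_0\rangle)^2$.
> 3. Run Algorithm 1 with training sample $\mathcal S_3$ and validation sample $\mathcal S_4$.

The procedure uses one semidefinite program and $O(n)$ eigendecompositions and $d$-dimensional convex programs. We treat these subproblems as solved exactly.

**Theorem 3.2.** *Under Assumption 3.1, let $\delta\in(0,1)$ and*
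$$
n\ge C\,\frac r\phi\log\frac{2d}{\phi\delta}. \tag{2}
$$
*With probability at least $1-\delta$, the output of Algorithm 2 satisfies $\|\widehat\Theta-\Theta\|_F\le C\sigma/\sqrt\phi$.*

The output has rank at most $r$, and recovery is exact when $\sigma=0$. For diagonal matrices, the theorem covers sparse regression with bounded covariates of unknown covariance.

## 4 Instance-Optimal Recovery of Arbitrary Matrices

We now allow a target $M\in\mathbb V$ of any rank, and write $\operatorname{tail}_r(M)=\|M-[M]_r\|_F$.

**Assumption 4.1.** We have $\|X\|\le1$ almost surely and $\mathbb E[\langle X,\Delta\rangle X]=\phi\Delta$ for all $\Delta\in\mathbb V$. Moreover, $y=\langle X,M\rangle+\varepsilon$, where $\mathbb E[\varepsilon X]=0$ and $\sigma_0^2:=\mathbb E\varepsilon^2<\infty$.

### 4.1 Constructing the Debiased Estimator

Run Algorithm 2 on half of the observations to obtain $\widehat\Theta$. On the other $N=\lfloor n/2\rfloor$ observations, compute the residuals $R_i=y_i-\langle X_i,\widehat\Theta\rangle$. Let $\ell=\lceil\log(6d/\delta)\rceil$, and let $\mathcal I$ index the $3\ell$ residuals of largest modulus. Define
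$$
\widetilde M=\widehat\Theta+\frac1{\phi N}\sum_{i\notin\mathcal I}R_iX_i,\qquad \widehat M=[\widetilde M]_{2r},
$$
with $\widehat M=\widetilde M$ if $2r\ge d$. Subtracting $\widehat\Theta$ makes the variance of the correction depend on the tail of $M$ rather than on its full norm.

### 4.2 Error Bounds

**Theorem 4.1.** *Under Assumption 4.1 and condition (2), with probability at least $1-\delta$,*
$$
\|\widetilde M-M\|\le\lambda,\qquad \|\widehat M-M\|_F^2\le\operatorname{tail}_r(M)^2+12r\lambda^2,
$$
*where*
$$
\lambda^2=C\,\frac{\log(2d/\delta)}{\phi n}\Big(\operatorname{tail}_r(M)^2+\frac{\sigma_0^2}{\phi}\Big).
$$

The theorem applies to uniform sampling from any orthonormal basis $(E_a)$ of the Hermitian matrices with $\|E_a\|^2\le\nu/d$. One takes $X=\sqrt{d/\nu}\,E_a$ and $\phi=1/(\nu d)$.

## 5 Application to Pauli Measurements

Let $d=2^k$, and draw $X_1,\dots,X_n$ independently and uniformly from the $d^2$ Pauli matrices. Then $\|X_i\|=1$ and $\phi=1/d$.

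**Corollary 5.1.** *Let $\epsilon\in(0,1]$ and $n\ge C\epsilon^{-1}rd\log(2d/\delta)$. Each statement below holds with probability at least $1-\delta$.*

1. *If $M$ is a fixed Hermitian matrix and $y_i=\operatorname{tr}(X_iM)$, then*
$$
\|\widehat M-M\|_F^2\le(1+\epsilon)\operatorname{tail}_r(M)^2,\qquad \|\widetilde M-M\|^2\le\frac\epsilon r\operatorname{tail}_r(M)^2 .
$$
2. *Let $M$ be a density matrix, and let $y_i$ be the average of $t$ independent $\pm1$ outcomes of measuring $X_i$. The Frobenius projection $M^\circ$ of $\widehat M$ onto the density matrices satisfies*
$$
\|M^\circ-M\|_F^2\le(1+\epsilon)\operatorname{tail}_r(M)^2+C\,\frac{rd^2\log(2d/\delta)}{nt}.
$$
*If $\operatorname{rank}M\le r$, then also $\|M^\circ-M\|_*^2\le Cr^2d^2\log(2d/\delta)/(nt)$.*

The last bound has the same order in the total number of copies $nt$ as that of Flammia et al. (2012), and it needs only $O(rd\log d)$ measurement settings.

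The guarantees hold for each fixed matrix, whereas restricted isometry covers all matrices at once. This restriction is inherent: no substantially compressive measurement map gives a constant-factor Frobenius guarantee for all matrices simultaneously (Bourrier et al., 2014).

Any error bound proportional to $\operatorname{tail}_r(M)$ forces exact recovery at rank $r$. The next proposition, which extends the rank-one example of Gross (2011), therefore shows that our sample size is optimal in $r$ and $d$.

**Proposition 5.2.** *Suppose $y_i=\operatorname{tr}(X_iM)$ and $n\le rd\log(d)/16$. For every estimator, there is a Hermitian matrix $M$ of rank at most $r$ that it fails to recover with probability at least $1/4$.*

---

# Supplementary Material

Section A states the published inequalities that we use. Sections B, C and D prove Theorems 3.1, 3.2 and 4.1. Section E treats Pauli measurements, and Section F proves the technical lemmas.

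## A Standard Tools

**(T1)** Let $\widehat\mu$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$. Then
$$
\mathbb P\big(|\sqrt{\widehat\mu}-\sqrt\mu|>s\big)\le2e^{-Ns^2}.
$$
This follows from the relative entropy bound of Hoeffding (1963) and the inequality $\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

**(T2)** Let $V_i$ be independent centered Hermitian $d\times d$ matrices with $\|V_i\|\le R$ and $\|\sum\mathbb EV_i^2\|\le v$. Then (Tropp, 2012)
$$
\mathbb P\Big(\Big\|\sum V_i\Big\|>s\Big)\le2d\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).
$$
For independent centered vectors in a Hilbert space with $\|V_i\|\le R$ and $\sum\mathbb E\|V_i\|^2\le v$, the same bound holds with prefactor $2$ (Pinelis, 1994).

**(T3)** For $1<p\le2$, the function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex with respect to the Schatten norm $\|\cdot\|_p$ (Ball et al., 1994).

**(T4)** Let $H_t$ be an arbitrary sequence in a Euclidean space. Consider projected gradient descent with step $\eta$ on a closed convex set containing its starting point $A_1=0$. For every $A$ in that set (Zinkevich, 2003),
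$$
\sum_t\langle H_t,A_t-A\rangle\le\frac{\|A\|_F^2}{2\eta}+\frac\eta2\sum_t\|H_t\|_F^2 .
$$
Next, let $f$ be closed and $\mu$-strongly convex with respect to a norm, with $\min f=0$. If $B_t$ minimizes $\langle\sum_{s<t}H_s,\cdot\rangle+f$, then for every $B$ (Kakade et al., 2012),
$$
\sum_t\langle H_t,B_t-B\rangle\le f(B)+\frac1{2\mu}\sum_t\|H_t\|_{\rm dual}^2 .
$$

## B Proof of Theorem 3.1

### B.1 Step 0: notation and deterministic bounds

If $\rho_0=0$, the algorithm returns $Z_0=\Theta$. We therefore assume $\rho_0>0$. Assumption 3.1 and the choice of $m$ give
$$
Kr\|\Delta\|_F^2\le\max\{m\|\Delta\|_\Sigma^2,\ \|\Delta\|_*^2\}\qquad\text{for all }\Delta\in\mathbb V. \tag{3}
$$
Since $[W]_r$ is a best rank-$r$ approximation of $W$,
$$
\|[W]_r-Z\|_F\le2\|W-Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le r. \tag{4}
$$

Stage $j\ge0$ has center $Z_j$ and radius $\rho_j=2^{-j}\rho_0$. Every prediction $W$ in this stage, and every average of such predictions, satisfies
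$$
\|W-Z_j\|_*\le2\rho_j,\qquad \sqrt{2r}\|W-Z_j\|_F\le2\rho_j .
$$
By (4), $\sqrt{2r}\|Z_{j+1}-Z_j\|_F\le4\rho_j$. Hence, for every stage $j$ that is created,
$$
\sqrt{2r}\,\|\widehat\Theta-Z_j\|_F\le8\rho_j . \tag{5}
$$
This bound does not use Assumption 3.2.

Call stage $j$ *valid* if $\sqrt{2r}\|Z_j-\Theta\|_F\le\rho_j$. Stage 0 is valid. In a valid stage, all predictions and their averages satisfy
$$
|\langle X,W-\Theta\rangle|\le\|W-\Theta\|_*\le3\rho_j . \tag{6}
$$

Let $J$ be the smallest $j\ge0$ such that $\rho_j<\sqrt m\,\sigma$ or $j=\lfloor L/2\rfloor$. By (5), it suffices to show that stage $J$ is created and is valid.

### B.2 Step 1: accuracy of the restart tests

Let $h_\rho(W)$ be the population version of $\widehat h_\rho(W)$. For fixed $(W,\rho)$, (T1) with $N=mL$ and $s=m^{-1/2}$ gives
$$
\mathbb P\big(|\widehat h_\rho(W)-h_\rho(W)|>3\rho/\sqrt m\big)\le2e^{-L}. \tag{7}
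$$
Clipping is 1-Lipschitz and fixes the interval $[-3\rho,3\rho]$. Therefore
$$
\big|h_\rho(W)-\|W-\Theta\|_\Sigma\big|\le\sigma\qquad\text{if }\|W-\Theta\|_*\le3\rho. \tag{8}
$$

Condition on the training sample. The pair $(\overline W,\rho)$ tested after block $l$ is determined by the preceding $l-1$ binary decisions. Fewer than $2^L$ pairs can therefore ever be tested, and their list does not depend on the validation sample. With probability at least $1-2(2/e)^L$, the deviation in (7) occurs for none of them. Call this event $\mathcal E$.

For $j<J$ we have $\sigma\le\rho_j/\sqrt m$. Thus, on $\mathcal E$, every test in a valid stage $j<J$ satisfies
$$
\text{restart}\ \Longrightarrow\ \sqrt m\,\|\overline W-\Theta\|_\Sigma\le28\rho_j,\qquad
\text{no restart}\ \Longrightarrow\ \sqrt m\,\|\overline W-\Theta\|_\Sigma>20\rho_j. \tag{9}
$$
After a restart, (3), (4) and (6) give
$$
2r\|Z_{j+1}-\Theta\|_F^2\le8r\|\overline W-\Theta\|_F^2\le\frac{8\cdot28^2}{K}\rho_j^2\le\rho_{j+1}^2 .
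$$
By induction, on $\mathcal E$ every stage $j\le J$ that is created is valid.

### B.3 Step 2: regret over all stages

At training step $t$, write $u_t=\langle X_t,W_t-\Theta\rangle$. The clipped residual is $g_t=\operatorname{clip}_{3\rho}(u_t-\xi_t)$, where $\rho$ is the current radius.

**Lemma B.1.** *In a valid stage $j$, summing over the steps of that stage,*
$$
\sum_tu_t^2\le2\rho_j^2+16q\,\|\mathcal P_{Z_j}^\perp\Theta\|_*^2+\sum_t(g_t-u_t)^2 .
$$

**Lemma B.2.** *Let $\operatorname{rank}\Theta\le r$ and $e_j=2^{-j}e_0$, where $e_0>0$. Suppose that $\|Z_j-\Theta\|_F\le e_j$ for all $j$ in a set $\mathcal J$ of nonnegative integers. Then*
$$
\sum_{j\in\mathcal J}\frac{\|\mathcal P_{Z_j}^\perp\Theta\|_*^2}{e_j^2}\le38r .
$$

The proofs are in Sections F.1 and F.2.

Call a training step *active* if it belongs to a valid stage $j<J$, and write $\rho(t)$ for its radius. Apply Lemma B.2 with $e_j=\rho_j/\sqrt{2r}$. Together with Lemma B.1 and $2J\le L$, it gives
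$$
\sum_{t\text{ active}}\frac{u_t^2}{\rho(t)^2}\le L+304q+\sum_{t\text{ active}}\frac{(g_t-u_t)^2}{\rho(t)^2}. \tag{10}
$$

### B.4 Step 3: two supermartingales

Now condition on the validation sample. Let $\mathbb E_{t-1}$ denote expectation given also the first $t-1$ training observations. These determine $W_t$, $\rho(t)$ and whether step $t$ is active. For active steps, set
$$
U_t=\frac{u_t^2}{9\rho(t)^2},\qquad V_t=\frac{(g_t-u_t)^2}{36\rho(t)^2},
$$
and set $U_t=V_t=0$ otherwise. By (6), both variables lie in $[0,1]$, and $|g_t-u_t|\le|\xi_t|$ at active steps. In particular, $\mathbb E_{t-1}V_t\le1/(36m)$.

On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence
$$
\exp\sum_{s\le t}\Big(\tfrac12\mathbb E_{s-1}U_s-U_s\Big)
\qquad\text{and}\qquad
\exp\sum_{s\le t}\big(V_s-2\mathbb E_{s-1}V_s\big)
$$
are supermartingales starting at 1. Markov's inequality at time $mL$ shows that, with probability at least $1-2e^{-L}$,
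$$
\sum_{t\text{ active}}\frac{\|W_t-\Theta\|_\Sigma^2}{\rho(t)^2}\le2\sum_{t\text{ active}}\frac{u_t^2}{\rho(t)^2}+18L,\qquad
\sum_{t\text{ active}}\frac{(g_t-u_t)^2}{\rho(t)^2}\le38L .
$$
Combining these bounds with (10) and $L\ge6q$ yields
$$
\sum_{t\text{ active}}\frac{\|W_t-\Theta\|_\Sigma^2}{\rho(t)^2}\le96L+608q<200L. \tag{11}
$$

### B.5 Step 4: counting the blocks

Suppose that $\mathcal E$ and (11) hold, but stage $J$ is never created. Then all $L$ blocks belong to valid stages $j<J$.

Consider a stage with $b_j\ge2$ blocks. The test after its first $b_j-1$ blocks did not trigger a restart. Jensen's inequality and (9), applied to the average $\overline W$ at that test, give
$$
\sum_{t\text{ in stage }j}\|W_t-\Theta\|_\Sigma^2\ge(b_j-1)\,m\,\|\overline W-\Theta\|_\Sigma^2\ge400(b_j-1)\rho_j^2 .
$$
The resulting lower bound is trivially true when $b_j\le1$. The left side of (11) is therefore at least $400(L-J)\ge200L$, a contradiction.

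Thus stage $J$ is created and is valid. The total failure probability is at most $2(2/e)^L+2e^{-L}\le4e^{-0.3L}$. ∎

## C Proof of Theorem 3.2

Condition (2) allows us to assume $L\ge C'\log(2d/(\phi\delta))$ for any prescribed absolute constant $C'$. Write $\mathcal P=\mathcal P_\Theta$, $\mathcal P^\perp=\mathcal P_\Theta^\perp$ and $T=T_\Theta$.

### C.1 Step 1: a polynomially accurate starting point

**Lemma C.1.** *Fix $Q\in T$ with $\|Q\|_F\le\sqrt r$, and an integer $\ell\ge\log(2d)$. With probability at least $1-e^{-\ell}$, there is a matrix $Y=\sum_{i\le7\ell m}c_iX_i$, with all $|c_i|\le1$, such that*
$$
\|Q-\mathcal PY\|_F\le\frac1{2d},\qquad \|\mathcal P^\perp Y\|\le\frac14 .
$$

The proof is in Section F.3. Apply the lemma to $\mathcal S_1$ with $\ell=\lfloor L/7\rfloor$. As targets $Q$, take the matrix sign $\operatorname{sgn}\Theta$ and each element of an orthonormal basis of $T$. There are at most $d^2+1$ targets, so all the certificates exist except with probability $(d^2+1)e^{-\ell}$.

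Let $\Delta=\Theta^{\rm cvx}-\Theta$, and put
$$
a=\sum_{\mathcal S_1}|\langle X_i,\Delta\rangle|,\qquad b=\|\mathcal P^\perp\Delta\|_*,\qquad z=\|\mathcal P\Delta\|_F .
$$
For each target, the identity $Q=Y+(Q-\mathcal PY)-\mathcal P^\perp Y$ gives
$$
|\langle Q,\Delta\rangle|\le a+\frac z{2d}+\frac b4 .
$$
Summing squares over the basis shows that $z\le d(a+b/4)+z/2$. Consequently,
$$
z\le2d(a+b/4),\qquad |\langle\operatorname{sgn}\Theta,\Delta\rangle|\le2a+b/2 .
$$
The subgradient inequality for the nuclear norm now gives
$$
\|\Theta+\Delta\|_*-\|\Theta\|_*\ge\langle\operatorname{sgn}\Theta,\Delta\rangle+b\ge b/2-2a .
$$
By optimality of $\Theta^{\rm cvx}$ and the triangle inequality, the left side is at most $6\sum_{\mathcal S_1}|\xi_i|-3a$. Hence $a+b/2\le6\sum_{\mathcal S_1}|\xi_i|$. Using (4) and $d\ge2$, we obtain
$$
\|Z_0-\Theta\|_F\le2(z+b)\le4d(a+b/2)\le24d\sum_{\mathcal S_1}|\xi_i|. \tag{12}
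$$

### C.2 Step 2: the starting radius

Let $\bar\rho=\sqrt{2r}\|Z_0-\Theta\|_F$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every residual in $\mathcal S_1\cup\mathcal S_2$ satisfies
$$
|\xi_i|\le\bar\xi:=\sigma\sqrt{8mL/\delta}.
$$
On this event and that of (12),
$$
\rho_0\le\sqrt m\,(\bar\rho+\bar\xi)\le C(dmL)^{3/2}\delta^{-1/2}\sqrt m\,\sigma\le2^{\lfloor L/2\rfloor}\sqrt m\,\sigma. \tag{13}
$$
The last inequality holds for large $C'$, because $m\le2Kd/\phi$.

For a lower bound, note that $Z_0-\Theta$ has rank at most $2r$. Assumption 3.1 therefore gives $\sqrt m\|Z_0-\Theta\|_\Sigma\ge\sqrt{K/2}\,\bar\rho$. Condition on $\mathcal S_1$, and apply (7) and (8) to $(Z_0,\bar\rho)$ on the sample $\mathcal S_2$. Clipping only decreases squared residuals, so with probability at least $1-2e^{-L}$,
$$
\rho_0\ge(\sqrt{K/2}-3)\bar\rho-\sqrt m\,\sigma\ge2\bar\rho-\sqrt m\,\sigma. \tag{14}
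$$

### C.3 Step 3: conclusion

If $\rho_0\ge\bar\rho$, apply Theorem 3.1 conditionally on $\mathcal S_1\cup\mathcal S_2$. With (13), it gives $\sqrt{2r}\|\widehat\Theta-\Theta\|_F\le9\sqrt m\,\sigma$.

If $\rho_0<\bar\rho$, then (14) implies $\bar\rho\le\sqrt m\,\sigma$. The deterministic bound (5) gives
$$
\sqrt{2r}\|\widehat\Theta-\Theta\|_F\le\bar\rho+8\rho_0\le9\sqrt m\,\sigma .
$$

Since $m\le2Kr/\phi$, the error is at most $9\sqrt K\sigma/\sqrt\phi$ in both cases. For large $C'$, the failure probability is at most
$$
(d^2+1)e^{-\lfloor L/7\rfloor}+\delta/4+2e^{-L}+4e^{-0.3L}\le\delta .\qquad∎
$$

## D Proof of Theorem 4.1

### D.1 Step 1: the residual variance

Take $\Theta=[M]_r$. Assumption 3.1 holds with $\sigma^2=\phi\operatorname{tail}_r(M)^2+\sigma_0^2$. Condition on a first half-sample for which the conclusion of Theorem 3.2 holds. Such half-samples have probability at least $1-\delta/2$. Isotropy gives
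$$
\mathbb E[R_iX_i]=\phi(M-\widehat\Theta),\qquad s^2:=\mathbb ER_i^2=\phi\|M-\widehat\Theta\|_F^2+\sigma_0^2\le C\sigma^2 .
$$
If $s=0$, then $\widetilde M=M$ almost surely. Assume from now on that $s>0$.

### D.2 Step 2: the trimmed correction

Set $\tau=s\sqrt{N/\ell}$ and $\bar R_i=\operatorname{clip}_\tau(R_i)$. The number of indices with $|R_i|>\tau$ is binomial with mean at most $\ell$. It exceeds $3\ell$ with probability at most $e^{(e-1)\ell-3\ell}\le e^{-\ell}$. Outside that event, $\mathcal I$ contains all these indices, and so
$$
\Big\|\frac1N\sum_{i\notin\mathcal I}R_iX_i-\frac1N\sum_i\bar R_iX_i\Big\|\le\frac{3\ell\tau}N=3s\sqrt{\ell/N}.
$$
The clipping bias satisfies $\|\mathbb E[(R_i-\bar R_i)X_i]\|\le s^2/\tau=s\sqrt{\ell/N}$.

Finally, apply (T2) with $v=s^2/N$ and $R=2\tau/N$. Except with probability $2de^{-\ell}$, the matrix $N^{-1}\sum_i\bar R_iX_i$ is within $3s\sqrt{\ell/N}$ of its mean in operator norm. Since $(2d+1)e^{-\ell}\le\delta/2$, with overall probability at least $1-\delta$,
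$$
\|\widetilde M-M\|\le\frac{7s}\phi\sqrt{\frac\ell N}\le\lambda .
$$

### D.3 Step 3: projection

The Frobenius bound follows from the next lemma, which is proved in Section F.4.

**Lemma D.1.** *If $\|\widetilde M-M\|\le\lambda$, then $\|[\widetilde M]_{2r}-M\|_F^2\le\operatorname{tail}_r(M)^2+12r\lambda^2$.* ∎

## E Proofs for Pauli Measurements

### E.1 Proof of Corollary 5.1

Apply Theorem 4.1 with $\phi=1/d$. In the first statement, $\sigma_0=0$. In the second, $\mathbb E[\varepsilon\mid X]=0$ and $\sigma_0^2\le1/t$. Projection onto the convex set of density matrices cannot increase the Frobenius distance to $M$.

If $\operatorname{rank}M\le r$, then $M^\circ-M$ has trace zero and at most $r$ negative eigenvalues. Hence $\|M^\circ-M\|_*\le2\sqrt r\|M^\circ-M\|_F$. ∎

### E.2 Proof of Proposition 5.2

Let $r'$ be the power of two with $r/2<r'\le r$, and write $d=r'2^h$. For a Pauli matrix $Q$ of dimension $r'$, let $\mathcal C_Q$ be the set of matrices $Q\otimes D$, where $D$ is a diagonal Pauli matrix of dimension $2^h$. These classes are disjoint. Each has sampling probability $\pi=2^h/d^2=1/(r'd)$, and the assumption on $n$ gives $n\pi\le(\log d)/8$.

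In each of two cases, we bound the average failure probability under a prior on matrices of rank at most $r'$.

*Case 1: $r'\le\sqrt d$.* Take $M=I_{r'}\otimes zz^\top$, where $z$ is a uniformly random coordinate vector of dimension $2^h$. Measurements outside $\mathcal C_I$ return zero, and those inside return $\pm r'$.

Here $h\ge\frac12\log_2d$, so $n\pi\le h/4$. By Markov's inequality, at most $h-1$ measurements fall in $\mathcal C_I$ with probability at least $3/4$. Given such a design, the $2^h$ equally likely matrices produce at most $2^{h-1}$ distinct data sets. The failure probability is therefore at least $3/8$.

*Case 2: $r'>\sqrt d$.* Fix a coordinate vector $z$, and take $M=\sum_Qs_QQ\otimes zz^\top$ with independent uniform signs $s_Q$. The data depend on $s_Q$ only if $\mathcal C_Q$ is sampled.

Let $F$ count the unsampled classes. Since $\pi\le1/2$,
$$
\mu:=\mathbb EF=(r')^2(1-\pi)^n\ge de^{-2n\pi}\ge1 .
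$$
The inequality $(1-2\pi)^n\le(1-\pi)^{2n}$ gives $\mathbb EF^2\le\mu^2+\mu$. Thus $\mathbb P(F>0)\ge\mu^2/(\mu^2+\mu)\ge1/2$. An unobserved sign is guessed correctly with probability at most $1/2$, so the failure probability is at least $1/4$. ∎

## F Proofs of Technical Lemmas

### F.1 Proof of Lemma B.1

Drop the stage index. Write $\Theta=Z+A^\star+B^\star$, where
$$
A^\star=\mathcal P_Z(\Theta-Z),\qquad B^\star=\mathcal P_Z^\perp(\Theta-Z)=\mathcal P_Z^\perp\Theta .
$$
By validity, both have Frobenius norm at most $\rho/\sqrt{2r}$. Also, $B^\star$ has rank at most $r$. Thus $A^\star\in\mathcal A$ and $B^\star\in\mathcal B$.

The first part of (T4), with $\eta=1/(4r)$, and (1) give
$$
\sum_tg_t\langle X_t,A_t-A^\star\rangle\le\rho^2+\frac14\sum_tg_t^2 .
$$
Let $f$ equal $8q\|\cdot\|_p^2$ on $\mathcal B$ and $+\infty$ elsewhere. By (T3), $f$ is 16-strongly convex with respect to $\|\cdot\|_p$. Moreover, $\|X_t\|_q\le d^{1/q}\le e$, and $e^2/32<1/4$. The second part of (T4) gives
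$$
\sum_tg_t\langle X_t,B_t-B^\star\rangle\le8q\|B^\star\|_*^2+\frac14\sum_tg_t^2 .
$$
Adding the two inequalities and doubling,
$$
\sum_t(2g_tu_t-g_t^2)\le2\rho^2+16q\|B^\star\|_*^2 .
$$
The identity $2gu-g^2=u^2-(g-u)^2$ finishes the proof. ∎

### F.2 Proof of Lemma B.2

Let $\theta_1\ge\theta_2\ge\cdots>0$ be the moduli of the nonzero eigenvalues of $\Theta$, with orthonormal eigenvectors $v_i$. Define
$$
\omega_i^2=\sum_{l\ge i}\theta_l^2,\qquad S_j=\sum_{i:\,\omega_i\le e_j}\theta_i .
$$

*One scale.* Fix $j\in\mathcal J$, and put $a_i=\|\Pi_{Z_j}^\perp v_i\|^2\in[0,1]$. The triangle inequality and the identity $\Pi_{Z_j}^\perp Z_j=0$ give
$$
\|\mathcal P_{Z_j}^\perp\Theta\|_*\le\sum_i\theta_ia_i,\qquad
\sum_i\theta_i^2a_i=\|\Pi_{Z_j}^\perp(\Theta-Z_j)\|_F^2\le e_j^2. \tag{15}
$$
The indices with $\omega_i\le e_j$ contribute at most $S_j$ to the first sum.

If other indices exist, let $i_0$ be the largest of them, and put $\tau=\theta_{i_0}$. The indices $i\le i_0$ have $\theta_i\ge\tau$, so by (15) they contribute at most $e_j^2/\tau$. Also,
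$$
e_j^2<\omega_{i_0}^2\le\tau(\tau+S_j).
$$
It follows that $e_j^2/\tau\le S_j+\min\{\tau,e_j^2/\tau\}$. Whether or not $i_0$ exists, we conclude that
$$
\frac{\|\mathcal P_{Z_j}^\perp\Theta\|_*^2}{e_j^2}\le8\frac{S_j^2}{e_j^2}+2\sum_i\min\Big\{\frac{\theta_i}{e_j},\frac{e_j}{\theta_i}\Big\}^2. \tag{16}
$$
The right side no longer depends on $Z_j$.

*Summation over scales.* For each $i$, summing the squared minimum over $j$ gives at most two geometric series of ratio $1/4$. Their total is at most $8/3$.

For the other term, let $I_l=\{i:e_{l+1}<\omega_i\le e_l\}$ and $k_l=|I_l|$. Then $\sum_lk_l\le r$ and $\sum_{i\in I_l}\theta_i^2\le e_l^2$. Two applications of Cauchy–Schwarz give
$$
\frac{S_j^2}{e_j^2}\le\Big(\sum_{l\ge j}2^{j-l}\sqrt{k_l}\Big)^2\le2\sum_{l\ge j}2^{j-l}k_l .
$$
Hence $\sum_jS_j^2/e_j^2\le4r$. Summing (16) gives the bound $32r+16r/3\le38r$. ∎

### F.3 Proof of Lemma C.1

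Extend the sample to an infinite i.i.d. sequence. Starting from $Q_0=Q$, we construct matrices $Q_j\in T$ with $\|Q_j\|_F\le4^{-j}\sqrt r$, for $j\le2\ell$. Suppose that $Q_j$ has been constructed, condition on the observations used so far, and put $x=4^{-j}$.

*A population representation.* By (3), for all $\Delta\in\mathbb V$,
$$
\langle Q_j,\Delta\rangle\le\frac x{\sqrt K}\big(\sqrt m\,\|\Delta\|_\Sigma+\|\Delta\|_*\big).
$$
The right side is the support function of the compact convex set
$$
\big\{\mathbb E[w(X)X]+H:\ w\text{ linear},\ \mathbb Ew(X)^2\le x^2m/K,\ H\in\mathbb V,\ \|H\|\le x/\sqrt K\big\}.
$$
Therefore $Q_j$ belongs to this set. Take a corresponding $w$, and replace it by zero wherever $|w|>xm/\sqrt K$. This changes $\mathbb E[w(X)X]$ by at most $x/\sqrt K$ in operator norm. The modified function satisfies
$$
\mathbb Ew(X)^2\le\frac{x^2m}K,\qquad |w|\le\frac{xm}{\sqrt K},\qquad \|\mathbb E[w(X)X]-Q_j\|\le\frac{2x}{\sqrt K}\le\frac x{16}. \tag{17}
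$$

*One attempt.* Let $b_j=\lceil2^{-j}\ell\rceil$. Let $\widehat Q_j$ be the average of $w(X_i)X_i$ over the next $b_jm$ observations, and put $D=\widehat Q_j-\mathbb E[w(X)X]$. Declare the attempt successful if
$$
\|\mathcal PD\|_F\le\sqrt{2r}\,\frac x{16},\qquad \|D\|\le\frac{2^jx}{16}.
$$
By (1) and (17), (T2) applies to the matrix $D$ and to the Hilbert space vector $\mathcal PD/\sqrt{2r}$. In both cases we may take $v=x^2/(Kb_j)$ and $R=x/(128b_j)$. For $s=\kappa x/16$ with $\kappa\ge1$,
$$
\frac{s^2}{2v+2Rs/3}=\frac{\kappa^2b_j/256}{2^{-15}+\kappa/3072}\ge6\kappa b_j .
$$
Since $2^jb_j\ge\max\{\ell,b_j\}$ and $2d\le e^\ell$, the attempt fails with probability at most
$$
2e^{-6b_j}+2de^{-6\cdot2^jb_j}\le3e^{-5b_j}\le e^{-2b_j}.
$$
Repeat with fresh observations until an attempt succeeds, and then set $Q_{j+1}=\mathcal P(Q_j-\widehat Q_j)$. By (1) and (17),
$$
\|Q_{j+1}\|_F\le\sqrt{2r}\,x/8\le4^{-(j+1)}\sqrt r,\qquad \|\widehat Q_j-Q_j\|\le2^{-j}/8 .
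$$

*The certificate.* Let $Y=\sum_{j<2\ell}\widehat Q_j$, using only the successful attempts. By (17), each coefficient has modulus at most 1. Telescoping, and using $r\le d$ and $\ell\ge\log(2d)$,
$$
\|Q-\mathcal PY\|_F=\|Q_{2\ell}\|_F\le16^{-\ell}\sqrt r\le\frac1{2d}.
$$
Since each $Q_j$ lies in $T$,
$$
\|\mathcal P^\perp Y\|\le\sum_j\|\widehat Q_j-Q_j\|\le\frac14 .
$$

*The number of observations.* The successful attempts use $\sum_jb_j\le4\ell$ blocks of size $m$. Let $F_j$ be the number of failures at level $j$. Conditionally on the earlier levels, $\mathbb P(F_j\ge f)\le e^{-2b_jf}$, and hence
$$
\mathbb Ee^{b_jF_j}\le\sum_{f\ge0}e^{-b_jf}\le2 .
$$
Markov's inequality gives $\mathbb P(\sum_jb_jF_j>3\ell)\le2^{2\ell}e^{-3\ell}\le e^{-\ell}$. Outside this event, the construction uses at most $7\ell m$ observations. ∎

### F.4 Proof of Lemma D.1

Put $E=\widetilde M-M$. If $2r\ge d$, the squared error is $\|E\|_F^2\le2r\lambda^2$.

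Otherwise, let $\Pi$ project onto the $2r$ retained eigenvectors of $\widetilde M$, and let $\Pi^\perp=I-\Pi$. Then
$$
[\widetilde M]_{2r}-M=(E-\Pi^\perp E\Pi^\perp)-\Pi^\perp M\Pi^\perp .
$$
The two terms are orthogonal. By (1) with $2r$ in place of $r$, the first has squared Frobenius norm at most $4r\lambda^2$.

For the second, write $M=\sum_{i=1}^d\mu_iv_iv_i^*$ with $|\mu_1|\ge|\mu_2|\ge\cdots$, and set
$$
a_i=\|\Pi^\perp v_i\|^2,\qquad \alpha=\sum_{i\le r}a_i,\qquad x^2=\sum_{i\le r}\mu_i^2a_i,\qquad z^2=\sum_{i>r}\mu_i^2(1-a_i).
$$
Then
$$
\|\Pi^\perp M\Pi^\perp\|_F^2\le\|\Pi^\perp M\|_F^2=\sum_i\mu_i^2a_i=\operatorname{tail}_r(M)^2+x^2-z^2 .
$$
It remains to show that $x^2\le z^2+8r\lambda^2$.

Let $\tau$ be the largest modulus of a discarded eigenvalue of $\widetilde M$. Apply $\Pi^\perp$ and $\Pi$, which commute with $\widetilde M$, to the identity $\mu_iv_i=\widetilde Mv_i-Ev_i$. This gives
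$$
|\mu_i|\sqrt{a_i}\le\tau\sqrt{a_i}+\lambda,\qquad
\tau\sqrt{1-a_i}\le|\mu_i|\sqrt{1-a_i}+\|\Pi Ev_i\| .
$$
Since $\operatorname{tr}\Pi=2r$, we have $\sum_{i>r}(1-a_i)=r+\alpha\ge2\alpha$. Also, $\sum_i\|\Pi Ev_i\|^2=\|\Pi E\|_F^2\le2r\lambda^2$.

Take Euclidean norms over $i\le r$ in the first inequality and over $i>r$ in the second:
$$
x\le\tau\sqrt\alpha+\lambda\sqrt r,\qquad \tau\sqrt{2\alpha}\le z+\lambda\sqrt{2r}.
$$
Therefore $x\le z/\sqrt2+2\lambda\sqrt r$, which implies $x^2\le z^2+8r\lambda^2$. ∎
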